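# When JEPA Cannot Avoid Noisy Features: The Critical Sample Size of Deep Linear Self-Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Littwin et al. showed that a depth-$L$ linear Joint Embedding Predictive Architecture (JEPA), trained on the population loss, gives weight $\rho_i^L$ to a feature with regression coefficient $\rho_i$. We determine how much of this noise suppression survives training on $n$ samples. For Gaussian data in high dimension $d$, feature 1 has the critical sample size
$$n^\star=d+\sum_{i\ge2}\frac{1-\rho_i^2}{(\rho_1-\rho_i)^2}.$$
Below it, every fixed point of rank $o(n)$, at any depth, is asymptotically uncorrelated with the feature. Above it, we find the exact best correlation. The threshold does not involve the variances, so arbitrarily faint noise can erase a feature that a Masked AutoEncoder (MAE) recovers almost perfectly. When the variances are comparable, the same formula bounds the feature's share of the embedding at every width and depth. We also give a fixed distribution, with a power-law spectrum, on which the failure persists as $n\to\infty$. The proofs rest on a bound that holds simultaneously for exponentially many invariant subspaces of a non-Hermitian random matrix.

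## 1 Introduction

Self-supervised methods train an encoder to predict one view $y$ of a sample from another view $x$. Two choices of target are in wide use.

**Prediction in input space.** An MAE [2] predicts $y$ itself. Its targets are fixed, so it overfits in the way ordinary regression does.

**Prediction in latent space.** A JEPA [3] predicts the encoder's own embedding of $y$. Any noise that the encoder fits becomes part of its next target.

Littwin et al. [1] solved the population dynamics of both objectives for deep linear networks with diagonal covariances. They found that JEPA favors features with large regression coefficients, and that the preference grows exponentially with depth. One might hope for a finite-sample version, in which a feature is retained whenever it is strong enough or the encoder is deep enough.

We show that neither strength nor depth suffices, and we identify the sharp limit. Our contributions are:

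1. We prove a ceiling on the linear-probe score of all JEPA fixed points of rank up to a constant fraction of $n$. The ceiling is attained, and it vanishes below an explicit sample size.
2. In the architecture of [1], the same ceiling bounds the feature's share of the embedding variance, uniformly in width and depth.
3. For variances $i^{-\alpha}$, JEPA fixed points of rank $o(n)$ lose the only predictable feature whenever $\rho_1^2\le\alpha-1$, however large $n$ is. MAE retains it.

## 2 Preliminaries

**Data.** The pairs $(x_i,y_i)$, $1\le i\le d$, are independent centered Gaussians with
$$\mathbb Ex_i^2=\mathbb Ey_i^2=\sigma_i^2>0,\qquad \mathbb Ex_iy_i=\lambda_i=\rho_i\sigma_i^2 .$$
We study feature 1 and write $\rho=\rho_1\in(0,1)$ and $\Sigma=\operatorname{diag}(\sigma_i^2)$. The columns of $X,Y\in\mathbb R^{d\times n}$ are $n$ independent samples. We write $\Pi_U$ for the orthogonal projection onto a subspace $U$, and $\Pi_X$ for the one onto the row space of $X$.

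**Model.** An encoder of depth $L$ and width $k$ is $\bar W=W^L\cdots W^1$, where $W^1$ is $k\times d$ and the other layers are $k\times k$. With a linear head $V$ and the stop-gradient $\mathrm{SG}$, the losses are
$$\mathcal L_{\rm jepa}=\tfrac1{2n}\|V\bar WX-\mathrm{SG}(\bar W)Y\|_F^2,\qquad \mathcal L_{\rm mae}=\tfrac1{2n}\|V\bar WX-Y\|_F^2 .$$

Throughout, the rows of $\bar W$ lie in the span of the training inputs. This is no restriction when $d\le n$. When $d>n$ it is the usual idealization of small initialization, because gradients of $W^1$ have their rows in that span.

We call $(\bar W,V)$ a *fixed point* if
$$(V\bar WX-\bar WY)\,\Pi_X=0. \tag{1}$$
The weights are *balanced* if $W^{a+1\top}W^{a+1}=W^aW^{a\top}$ for $1\le a\le L$, where $W^{L+1}=V$. The initialization of [1] is balanced, and gradient flow preserves this property [1]. Every balanced stationary point of the JEPA flow satisfies (1), by Lemma A.1.

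**Scores.** We evaluate a nonzero encoder on a fresh sample in two ways:
$$q(\bar W)=\max_a\ \operatorname{Corr}^2(a^\top\bar Wx,\;x_1),\qquad \operatorname{sh}(\bar W)=\frac{\sigma_1^2\|\bar We_1\|^2}{\sum_i\sigma_i^2\|\bar We_i\|^2}.$$
The first is the $R^2$ of the best linear probe. The second is the feature's share of the embedding variance, built from the projections tracked in [1]. We have $\operatorname{sh}\le q$, with equality at rank one.

## 3 The Cost of Predicting in Latent Space

A heuristic calculation shows where the threshold comes from. Take $d<n$ and the scalar embedding $x_1/\sigma_1+\sum_{i\ge2}u_ix_i/\sigma_i$. The unpredictable part of its target has variance
$$v=1-\rho^2+\sum_{i\ge2}(1-\rho_i^2)u_i^2 .$$
Least squares adds to each coefficient an error $\varepsilon_i$ of variance about $v/(n-d)$. A fixed point with $V\approx\rho$ requires $\rho u_i=\rho_iu_i+\varepsilon_i$. Substituting gives
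$$v=1-\rho^2+hv,\qquad h=\frac1{n-d}\sum_{i\ge2}\frac{1-\rho_i^2}{(\rho-\rho_i)^2}.$$
Thus $h$ is the gain of a loop that turns fitted noise into target noise. When $h\ge1$ there is no finite nonnegative solution.

This is not a proof, because it treats $u$ as independent of the sample. It also ignores wider encoders, which can choose among as many as $\binom dk$ subspaces and whose probe may combine outputs to cancel noise. We show that neither freedom improves the answer.

## 4 Fixed-Point Analysis

We let $n\to\infty$ with $\rho$ fixed. "With high probability" (w.h.p.) means with probability tending to one.

**Assumption 4.1.** The data follow one of two distributions.

1. **Distribution 1.** We have $d/n\to\gamma\in(0,1)$. For some $c_0>0$ and all $i\ge2$, $|\rho_i|\le1-c_0$ and $|\rho-\rho_i|\ge c_0$. The variances are arbitrary, and the following limits exist:
$$h=\lim\frac1{n-d}\sum_{i\ge2}\frac{1-\rho_i^2}{(\rho-\rho_i)^2},\qquad h_0=\lim\frac1{n-d}\sum_{i\ge2}\frac1{(\rho-\rho_i)^2}.$$
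Set $r^2=\gamma/(1-\gamma)$.
2. **Distribution 2.** We have $d=\infty$, $\sigma_i^2=i^{-\alpha}$ with $\alpha>1$, and $\rho_i=0$ for $i\ge2$. Set $r^2=\alpha-1$ and $h=h_0=r^2/\rho^2$.

In both cases, define
$$q^\star=\frac{(1-h)_+}{(1-h)_++(1-\rho^2)h_0}.$$
All proofs are in Appendix A.

### 4.1 Critical Sample Size

**Theorem 4.2 (JEPA ceiling).** For every $\delta>0$ there is $c>0$ such that, w.h.p., every fixed point with $\operatorname{rank}\bar W\le cn$ satisfies $q(\bar W)\le q^\star+\delta$.

**Theorem 4.3 (The ceiling is attained).** Suppose $h<1$. Then w.h.p. there is, at every depth and width, a balanced fixed point of rank one. These fixed points can be chosen so that $q(\bar W)\to q^\star$ and $\|\bar W\|^{1/L}\to\rho$ in probability.

For Distribution 1, $q^\star=0$ exactly when $\lim n/n^\star\le1$. For example, if $\rho=0.5$ and all other $\rho_i=0.4$, the population solution favors feature 1 by the factor $1.25^L$, yet $n^\star\approx85d$.

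For Distribution 2, $q^\star=0$ exactly when $\alpha\ge1+\rho^2$. This distribution does not change with $n$, so the failure is an inconsistency.

The order of the rank restriction cannot be improved. When $d\le n$, every invertible $\bar W$ is a fixed point for a suitable $V$, and it has $q=1$. For such wide encoders, including the square networks of [1], the meaningful question is how much weight the feature receives.

**Theorem 4.4 (Every width and depth).** Take Distribution 1 with all $\sigma_i\in[c_0,1/c_0]$, and let $\delta>0$. W.h.p., simultaneously for all depths and widths, every nonzero balanced fixed point satisfies $\operatorname{sh}(\bar W)\le q^\star+\delta$.

Theorem 4.3 shows that this bound is sharp. By contrast, if $\rho>\rho_i>0$ for $i\ge2$, the share in the population solution of [1] tends to 1 as $L\to\infty$.

### 4.2 Consequences Along Training

The next result does not assume that training converges. For $\bar W$ of full row rank, define
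$$\Delta(\bar W,V)=\tfrac1n\big\|(\bar W\Sigma\bar W^\top)^{-1/2}(V\bar WX-\bar WY)\Pi_X\big\|_F^2 .$$
This is the part of the training error that the student could still remove, measured in whitened units. For Distribution 2 we have $\Pi_X=I$, so it is the entire whitened training error.

**Theorem 4.5.** Let $\delta>0$.

1. For each fixed width $k$ there is $c>0$ such that, w.h.p., every $(\bar W,V)$ with $\operatorname{rank}\bar W=k$ and $q(\bar W)>q^\star+\delta$ has $\Delta(\bar W,V)\ge c$.
2. Suppose we repeatedly freeze the teacher $\bar W_t$, train the student to a global minimum, and take its encoder as $\bar W_{t+1}$. There is $c>0$ such that, w.h.p., $\limsup_tq(\bar W_t)\le q^\star+\delta$ for every width $k\le cn$ and every $\bar W_0$ of rank $k$.

Part 1 applies to the iterates of any optimizer, so a narrow JEPA can exceed the ceiling only while it underfits.

### 4.3 Comparing Sample Requirements: JEPA vs. MAE

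**Theorem 4.6 (MAE).** Take Distribution 2, or Distribution 1 with $\max_{i\ge2}\sigma_i/\sigma_1\to0$. Let $\delta>0$. W.h.p., every global minimizer of $\mathcal L_{\rm mae}$, at any width and depth, satisfies
$$q(\bar W)\ge q_{\rm mae}-\delta,\qquad q_{\rm mae}=\frac{\rho^2}{\rho^2+(1-\rho^2)r^2}.$$

The table evaluates the two formulas.

| Data | $q^\star$ | $q_{\rm mae}$ |
|---|---|---|
| Distribution 1, $\rho=0.5$, faint features with $\rho_i=0.4$, $n=80d$ | 0 | 0.96 |
| Distribution 2, $\rho=0.9$, $\alpha=1.25$ | 0.92 | 0.94 |
| Distribution 2, $\rho=0.9$, $\alpha=1.75$ | 0.30 | 0.85 |
| Distribution 2, $\rho=0.99$, $\alpha=2$ | 0 | 0.98 |

In every row, feature 1 has the largest variance, the largest $\lambda_i$ and the largest $\rho_i$. The population theory ranks it first under both objectives.

## 5 Related Work

**Theory of self-distillation.** Population dynamics and equilibria are studied in [1, 4, 5, 6]. The link between bootstrapped representations and invariant subspaces appears in [7]. Population failures caused by predictable distractors are given in [8, 9]. In Distribution 2, the competing features are entirely unpredictable. Van Assel et al. [10] show that reconstruction needs less well-aligned augmentations than a constrained joint-embedding objective when nuisance features are weak.

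**Finite samples.** The closest work is by Ren et al. [11]. They note that noise of level $\sigma$ has a spurious cross-covariance of order $\sigma^2\sqrt{d/n}$, which a fixed-target objective can select once it exceeds the signal's. They call this *signal collapse*. Our threshold is exact, does not depend on $\sigma$, and excludes the existence of a signal-bearing fixed point. High-dimensional analyses of masked reconstruction appear in [12, 13].

When all other $\rho_i$ vanish, our threshold for Distribution 1 coincides with the one for canonical correlation analysis [14], which is a different, symmetric eigenproblem. The constant $\alpha-1$ is the excess-risk constant of tempered overfitting [15]. We rederive it in the form we need.

**Non-Hermitian random matrices.** Outlier eigenvalues are treated in [16, 17, 18], and outlier eigenvectors in [19]. The condition $h<1$ is the analogue of the condition for lying outside the bulk in [17], and Theorem 4.3 is a result of this familiar kind. Delocalization of individual eigenvectors is studied in [20, 21]. Our main technical contribution is Proposition A.5, a sharp bound over all invariant subspaces up to linear dimension. Its change of variables adapts the partial Schur decomposition of [22].

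## 6 Limitations

The results concern linear networks, Gaussian data, a one-directional loss and a fixed set of $n$ pairs. Fresh augmentations, a symmetrized loss or weight decay change the fixed-point equation. We do not prove that gradient flow converges, or that the fixed point of Theorem 4.3 is stable.

Theorem 4.4 needs comparable variances, so it does not cover Distribution 2. Theorem 4.6 needs feature 1 to lead in variance, and it does not contradict JEPA's advantage under loud noise. Finally, the lower bounds are specific to JEPA: in every row of the table, principal component analysis finds the feature.

## 7 Discussion and Future Work

The subspaces available to a JEPA fixed point do not depend on the feature variances when $d\le n$. In the population, this lets JEPA disregard loud noise. On a finite sample, it makes faint noise as harmful as loud noise, and depth cannot compensate.

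A finite-sample extension of [1] therefore needs $n>n^\star$, or some mechanism that stops training short of a fixed point. A natural next question is how much early stopping or weight decay is required, and how much of the preference for large $\rho_i$ then remains.

## References

1. E. Littwin et al. How JEPA avoids noisy features: The implicit bias of deep linear self distillation networks. arXiv:2407.03475.
2. K. He et al. Masked autoencoders are scalable vision learners. CVPR 2022.
3. M. Assran et al. Self-supervised learning from images with a joint-embedding predictive architecture. CVPR 2023.
4. Y. Tian, X. Chen, S. Ganguli. Understanding self-supervised learning dynamics without contrastive pairs. arXiv:2102.06810.
5. J. Ponce, B. Terver, M. Hebert, M. Arbel. Dual perspectives on non-contrastive self-supervised learning. arXiv:2507.01028.
6. M. Arbel, B. Terver, J. Ponce. PEIRA. arXiv:2605.17671.
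7. C. Le Lan et al. Bootstrapped representations in reinforcement learning. ICML 2023.
8. V. Sobal et al. Joint embedding predictive architectures focus on slow features. 2022.
9. T. Chen. Why JEPA and LeJEPA can fail at every global optimum. arXiv:2612.26987.
10. H. Van Assel et al. Joint-embedding vs reconstruction. arXiv:2505.12477.
11. M. Ren, Y. Wang, C. Hoang, Y. Kuang, Y. LeCun. The content-geometry tradeoff in world models. arXiv:2611.35007.
12. A. Wortsman Zurich et al. A random matrix theory of masked self-supervised regression. arXiv:2601.23208.
13. J. Medina Moreira, L. Bardone, L. Zdeborová. The hidden advantage of mask resampling. arXiv:2610.01578.
14. Z. Bao, J. Hu, G. Pan, W. Zhou. Canonical correlation coefficients of high-dimensional Gaussian vectors: Finite rank case. Ann. Statist., 2019.
15. N. Mallinar et al. Benign, tempered, or catastrophic: A taxonomy of overfitting. NeurIPS 2022.
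16. T. Tao. Outliers in the spectrum of iid matrices with bounded rank perturbations. Probab. Theory Relat. Fields, 2013.
17. C. Bordenave, M. Capitaine. Outlier eigenvalues for deformed i.i.d. random matrices. Comm. Pure Appl. Math., 2016.
18. F. Benaych-Georges, J. Rochet. Outliers in the single ring theorem. Probab. Theory Relat. Fields, 2016.
19. C. Bordenave, S. Coste, R. R. Nadakuditi. Detection thresholds in very sparse matrix completion. Found. Comput. Math., 2023.
20. K. Luh, S. O'Rourke. Eigenvector delocalization for non-Hermitian random matrices and applications. arXiv:1810.00489.
21. A. Lytova, K. Tikhomirov. On delocalization of eigenvectors of random non-Hermitian matrices. arXiv:1810.01590.
22. A. Edelman, E. Kostlan, M. Shub. How many eigenvalues of a random matrix are real? J. Amer. Math. Soc., 1994.
23. C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. COLT 2015.
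24. S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

## A Proofs

Constants $c,C>0$ may change from line to line. They never depend on $n$ or on the small parameter $\epsilon$. We use standard concentration bounds for Gaussian quadratic forms and singular values, and the following three facts.

**Gordon's inequality** [23]. Let $\psi$ be a continuous vector-valued function on a compact set, and let $\mathsf G,\xi,\zeta$ be independent standard Gaussians of matching dimensions. Then
$$\mathbb P\Big(\min_w\|\psi(w)-\mathsf Gw\|<t\Big)\le2\,\mathbb P\Big(\min_w\big\|\psi(w)-\|w\|\xi\big\|-\zeta^\top w\le t\Big).$$

**Hypercontractivity** [24]. A polynomial $f$ of degree at most $k$ in Gaussian variables satisfies $\|f\|_4\le3^{k/2}\|f\|_2$. By Hölder's inequality $\|f\|_2\le3^k\|f\|_1$, so for every event $\mathcal B$,
$$\mathbb E\big[|f|1_{\mathcal B}\big]\le3^k\,\mathbb P(\mathcal B)^{1/2}\,\mathbb E|f|. \tag{2}$$

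**Interlacing.** If $M\succeq0$ has compression $M_F$ to a subspace of codimension $j$, then for $s>0$,
$$\operatorname{tr}(M_F+s)^{-1}\ge\operatorname{tr}(M+s)^{-1}-j/s. \tag{3}$$

### A.1 Reduction to invariant subspaces

**Lemma A.1.** A balanced stationary point satisfies (1), and $V$ maps $\mathcal R=\operatorname{range}\bar W$ onto itself.

*Proof.* Balancedness gives $\bar W\bar W^\top=(V^\top V)^L$, so $V$ is injective on $\mathcal R$. Stationarity in $V$ reads $V\bar WXX^\top\bar W^\top=\bar WYX^\top\bar W^\top$. Since $\bar WX$ has range $\mathcal R$, this gives $V\mathcal R\subseteq\mathcal R$, and hence $V\mathcal R=\mathcal R$.

Let $\mathcal E$ be the left side of (1). Its columns lie in $\mathcal R$. Stationarity in $W^1$ implies $(V\bar W)^\top\mathcal E=0$, so they are also orthogonal to $\mathcal R$. Thus $\mathcal E=0$. ∎

Write $X=\Sigma^{1/2}Z_x$ and $Y=\Sigma^{1/2}Z_y$. Let $H=\operatorname{range}(\Sigma^{1/2}X)$, which has dimension $N=\min(n,d)$. The map $A=Z_x^\top|_H$ is a bijection onto the row space of $X$. Define
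$$T=A^{-1}\Pi_XZ_y^\top|_H,\qquad \Omega=\Sigma^{1/2}\bar W^\top,\qquad U=\operatorname{range}\Omega\subseteq H.$$
Then $q(\bar W)=\|\Pi_Ue_1\|^2$, and (1) says that $T\Omega=\Omega V^\top$. At a fixed point, $U$ is therefore invariant under $T$.

Below, $e$ is the first basis vector of $H\cong\mathbb R^N$. A prime on a matrix deletes its first row and column, and a prime on a vector deletes its first entry.

**Lemma A.2.** There are orthonormal bases, depending only on $X$, in which $A$ is lower triangular and
$$T=P+\beta e^\top+A^{-1}GD.$$
Here $G$ is a standard Gaussian $N\times N$ matrix independent of $X$, $P=\operatorname{diag}(\rho_1,\dots,\rho_N)$, and $D=\operatorname{diag}\big(\tau,(1-\rho_2^2)^{1/2},\dots,(1-\rho_N^2)^{1/2}\big)$. The vector $e$ is parallel to $\Pi_He_1$.

W.h.p. all singular values of $A$ lie in $[c\sqrt N,C\sqrt N]$. With $\Phi=A'(\rho-P')$, the following limits hold in probability:
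$$\|e-e_1\|\to0,\quad\|\beta\|\to0,\quad\tau^2\to1-\rho^2,$$
$$\|A^{-1}\|_F^2\to r^2,\quad\|\Phi^{-1}\|_F^2\to h_0,\quad\|D'\Phi^{-1}\|_F^2\to h.$$

*Proof.* Given a basis of $H$, choose the basis of the row space to make $A$ lower triangular. Then $(A')^{-1}=(A^{-1})'$. Once the singular value bounds are known, the first column of $A^{-1}$ has squared norm $O(1/N)$ and does not affect the limits.

*Distribution 1.* Use the standard basis of $H=\mathbb R^d$. The representation holds with $\beta=0$ and $\tau^2=1-\rho^2$, and the singular value bounds are standard. The squared norm of row $i$ of $A^{-1}$ is $((Z_xZ_x^\top)^{-1})_{ii}\sim1/\chi^2_{n-d+1}$. This is $(1+o(1))/(n-d)$ uniformly in $i$, which gives the limits.

*Distribution 2.* Let $s_i=i^{-\alpha}$, let $z_i^\top$ be the rows of $Z_x$, and put $K=\sum_is_iz_iz_i^\top$. Elements of $H$ have the form $u=(s_iz_i^\top a)_i$, and $Au=Ka$.

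For $p=1,2$, all eigenvalues of $\sum_{i>n/2}s_i^pz_iz_i^\top$ are of order $n^{1-p\alpha}$ w.h.p. The lower bound comes from the block $n<i\le4n$, and the upper bound from summing over dyadic blocks. Splitting $u$ at index $n/2$, we get $\|u_{\rm tail}\|\asymp n^{1/2-\alpha}\|a\|$. Hence
$$\|Au\|\ge c\sqrt n\,\|u_{\rm tail}\|,\qquad\Big\|Au-\sum_{i\le n/2}u_iz_i\Big\|\le C\sqrt n\,\|u_{\rm tail}\|.$$
Also $\|\sum_{i\le n/2}u_iz_i\|\asymp\sqrt n\|u_{\rm head}\|$. Together these give $\|Au\|\asymp\sqrt n\|u\|$.

Put $m_p=\operatorname{tr}K^{-p}\asymp n^{1+p(\alpha-1)}$ and $K_i=K-s_iz_iz_i^\top$. Using two disjoint blocks of rows shows that $K_i\succeq cn^{1-\alpha}$ for all $i$. Concentration and interlacing give $z_i^\top K_i^{-p}z_i=(1+o(1))m_p$ uniformly for $i\le n^2$. By the Sherman–Morrison formula,
$$z_i^\top K^{-2}z_i=(1+o(1))\,\frac{m_2}{(1+s_im_1)^2}.$$
Insert this into the identities $\|A^{-1}\|_F^2=\sum_is_i^2z_i^\top K^{-2}z_i$ and $m_1=\sum_is_iz_i^\top K^{-2}z_i$. The terms with $i>n^2$ contribute $O_{\mathbb P}(n^{1-2\alpha})$ to the first and $O_{\mathbb P}(n)=o(m_1)$ to the second. Eliminating $m_2$ and passing to Riemann sums in $t=i/m_1^{1/\alpha}$ gives
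$$\|A^{-1}\|_F^2\to\frac{\int_0^\infty(1+t^\alpha)^{-2}dt}{\int_0^\infty t^\alpha(1+t^\alpha)^{-2}dt}=\alpha-1 .$$
The last equality holds because the two integrals sum to $\int_0^\infty(1+t^\alpha)^{-1}dt$, which is $\alpha$ times the denominator by integration by parts.

Next, put $\omega=1+z_1^\top K_1^{-1}z_1\asymp n^\alpha$. The vector $A^{-1}z_1$ has first coordinate $1-1/\omega$, and its other coordinates are $s_iz_i^\top K_1^{-1}z_1/\omega$. The latter have total norm $O(1/\omega)$, by the singular value bound with feature 1 deleted. Thus $\|A^{-1}z_1-e_1\|\to0$, and so $v_1=\|\Pi_He_1\|\to1$.

Finally, take $e=\Pi_He_1/v_1$. Given $X$, for $u\in H$ the vector $Z_y^\top u$ is Gaussian with mean $\rho v_1(e^\top u)z_1$ and covariance $(\|u\|^2-\rho^2v_1^2(e^\top u)^2)I$. This is the stated representation, with $\beta=\rho(v_1A^{-1}z_1-e)$ and $\tau^2=1-\rho^2v_1^2$. ∎

From now on we condition on $X$. By passing to subsequences, we may treat $A,\beta,D$ as deterministic with these properties. Then $T$ has a density, and $\|T\|\le C$ w.h.p. Moreover, $q(\bar W)=(1-o(1))\|\Pi_Ue\|^2$.

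Let $g^\top$ be the first row of $G$, and put $b=(Ge)'$ and $E=\Phi-G'D'$. These three objects are independent, and $\|E\|\le C\sqrt N$ w.h.p. For $x=x_1e+u$ with $u\perp e$,
$$e^\top(T-\rho)x=\beta_1x_1+g^\top Dx/A_{11}, \tag{4}$$
$$\big(A(\rho-T)x\big)'=Eu-x_1\big(\tau b+(A\beta)'\big). \tag{5}$$
Since $A$ is triangular, $|A_{11}|\ge c\sqrt N$.

### A.2 The gain of the feedback loop

Put $t^\star=h_0/(1-h)_+\in(0,\infty]$, so that $q^\star=1/(1+(1-\rho^2)t^\star)$.

**Lemma A.3.**

(a) For a compact $I\subset[0,\infty)$ not containing $t^\star$, w.h.p. $\min_{\|u\|^2\in I}\|Eu-b\|\ge c\sqrt N$.

(b) If $h<1$, then w.h.p. $\|E^{-1}\|\le C/\sqrt N$, and $\|E^{-1}b\|^2\to t^\star$ in probability.

(c) For $t<t^\star$ there is $\eta>0$ such that w.h.p. $\operatorname{tr}(E^\top E+\eta N)^{-1}\ge t$.

*Proof.* For $\iota\in\{0,1\}$, apply Gordon's inequality to $Eu-\iota b=\Phi u-[G',b](D'u,\iota)$. Up to an $O_{\mathbb P}(1)$ term, we must bound from below
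$$F(u)=\|\Phi u-\nu\xi\|-\zeta^\top D'u,\qquad\nu^2=\iota+\|D'u\|^2,$$
for $u$ in a bounded set.

*Case $h<1$.* Put $p=\Phi u-\nu\xi$. We have $\|\Phi^{-\top}D'\zeta\|^2\to h$ and $\zeta^\top D'\Phi^{-1}\xi=O_{\mathbb P}(1)$. Therefore
$$F(u)\ge(1-\sqrt h-o(1))\|p\|-O_{\mathbb P}(1).$$
If $\|p\|\le\epsilon\sqrt N$, then $\|u-\nu\Phi^{-1}\xi\|\le C\epsilon$. This forces $\nu^2=\iota+h\nu^2+O(\epsilon)$, and hence
$$\|u\|^2=h_0\nu^2+O(\epsilon)=\iota t^\star+O(\epsilon).$$
Taking $\iota=1$ proves (a). Taking $\iota=0$ and $\|u\|=1$ proves the bound on $E^{-1}$. Then $E^{-1}b$ is bounded, and (a) identifies the limit of its norm.

*Case $h\ge1$.* Take $\iota=1$ and $w=D'u$. By rotational invariance, assume $\Phi D'^{-1}=\phi=\operatorname{diag}(\phi_i)$, with $\phi_i\asymp\sqrt N$ and $\sum_i\phi_i^{-2}\to h$.

Since $w$ is bounded, there is $\theta<1$ with $\theta\nu-\|w\|\ge c$ throughout. Choose $s\asymp\sqrt N$ with $\sum_i(\phi_i^2+s^2)^{-1}=\theta^2$, and set
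$$y_i=\frac{\phi_i\zeta_i-s\xi_i}{\phi_i^2+s^2}.$$
Concentration gives $\|y\|\to\theta$, $y^\top\xi/s\to-\theta^2$ and $\|\phi y-\zeta\|/s\to\theta$. Since $\|y\|\le1$ w.h.p.,
$$F(u)\ge y^\top(\phi w-\nu\xi)-\zeta^\top w\ge s\theta\big(\theta\nu-\|w\|-o(1)\big)\ge c\sqrt N.$$

*Part (c).* Use the ridge identity
$$b^\top(EE^\top+\eta N)^{-1}b=\min_u\Big\{\|u\|^2+\frac{\|Eu-b\|^2}{\eta N}\Big\}. \tag{6}$$
Fix $t<t_1<t^\star$. By (a), the right side is at least $t_1$ for small $\eta$. Given $E$, the left side has variance $O(1/(\eta^2N))$. Its mean is the desired trace, because $E$ is square. ∎

We now fix notation for the next two subsections. A subspace $U\not\perp e$ has a unique decomposition
$$U=\operatorname{span}(e+u)\oplus U_0,\qquad U_0=U\cap e^\perp,\qquad u\perp e,\ U_0,$$
and $\|\Pi_Ue\|^2=1/(1+\|u\|^2)$. We may assume $q^\star+\delta<1$. Put $\ell=1/(q^\star+\delta)-1<(1-\rho^2)t^\star$. By Lemma A.3(c), there are $\eta,\kappa>0$ such that w.h.p.
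$$\tau^2\operatorname{tr}(E^\top E+\eta N)^{-1}\ge\ell+2\kappa,\qquad\|E\|\le C\sqrt N. \tag{7}$$
Our task is to exclude $\|u\|^2\le\ell$.

### A.3 Proof of Theorem 4.2

**Lemma A.4.** For every $\epsilon>0$ there is $c_\epsilon>0$ such that, w.h.p., $|e^\top(T-\rho)x|\le\epsilon\|x\|$ for all $x$ in all invariant subspaces of dimension at most $c_\epsilon N$.

*Proof.* Write $DTD^{-1}=T_0+fg^\top$, where $f=DA^{-1}e$ and $T_0$ is independent of $g$. Almost surely $f$ is cyclic for $DTD^{-1}$. Its Krylov spaces do not depend on $g$, so it is cyclic for $T_0$. Condition on $T_0$. The characteristic polynomial
$$\pi_g(z)=\det(z-T_0)-g^\top\operatorname{adj}(z-T_0)f$$
then defines an affine bijection from $\mathbb R^N$ onto the real monic polynomials of degree $N$.

For a real monic $\chi$ of degree $k$, the set $\mathcal A_\chi=\{g:\chi\mid\pi_g\}$ is an affine subspace of codimension $k$. Let $a_\chi$ be its point of least norm. Suppose $U$ is invariant and $T|_U$ has characteristic polynomial $\chi$. Adding to $g$ a vector orthogonal to $DU$ does not change $T_0+fg^\top$ on $DU$. By counting dimensions, $\mathcal A_\chi=g+(DU)^\perp$, and so $\Pi_{DU}g=a_\chi$.

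Multiplication $(\chi,\psi)\mapsto\chi\psi$ of monic polynomials has Jacobian $\pm\operatorname{Res}(\chi,\psi)$. Let $g\sim\mathcal N(0,sI)$. By the area formula, the expected counting measure of the degree-$k$ factors of $\pi_g$ has density
$$m_s(\chi)=c_\chi\,s^{-k/2}\exp\big(-\|a_\chi\|^2/2s\big)\,\mathbb E|J_\chi(\sqrt s\,\xi)|.$$
Here $\xi$ is standard Gaussian on $\mathcal A_\chi-a_\chi$, $J_\chi(\xi)=\operatorname{Res}(\chi,\pi_{a_\chi+\xi}/\chi)$, and $c_\chi$ does not depend on $s$.

The resultant depends on $\psi$ only modulo $\chi$. Thus $J_\chi$ depends on a projection of $\xi$ of dimension at most $k$. Comparing Gaussian densities in that dimension gives $\mathbb E|J_\chi(\xi)|\le2^{k/2}\mathbb E|J_\chi(\sqrt2\xi)|$. It follows that
$$\exp(\|a_\chi\|^2/4)\,m_1(\chi)\le2^km_2(\chi).$$
A polynomial of degree $N$ has at most $\binom Nk$ monic factors of degree $k$. Integrating, we obtain for standard Gaussian $g$
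$$\mathbb E\sum_{\chi\mid\pi_g,\ \deg\chi=k}\exp(\|a_\chi\|^2/4)\le2^k\binom Nk .$$
Apply Markov's inequality and sum over $k\le c_\epsilon N$, with $c_\epsilon$ small. W.h.p. all the corresponding subspaces satisfy $\|\Pi_{DU}g\|\le\epsilon|A_{11}|/2$. The claim follows from (4). ∎

**Proposition A.5.** There is $c>0$ such that, w.h.p., every invariant subspace of $T$ of dimension at most $cN$ has $\|\Pi_Ue\|^2\le q^\star+\delta$.

*Proof.* Fix a dimension $k$. Let $\mathcal M$ be the measure that assigns to a set of pairs $(T,U)$ the expected number of $k$-dimensional invariant subspaces $U\not\perp e$ with $(T,U)$ in the set. The spectrum is almost surely simple, so $\mathcal M$ has total mass at most $\binom Nk$.

Call a pair *bad* if $\|u\|^2\le\ell$, (7) holds, and the inequality of Lemma A.4 holds on $U$. We bound the mass of the bad pairs.

*Step 1: coordinates.* Partition the Grassmannian of possible $U_0$ into finitely many pieces. On each, choose smoothly an orthogonal matrix $O$ whose first column is $e$ and whose next $k-1$ columns span $U_0$. Regard $u$ as a vector in $\mathbb R^{N-k}$, and write $e$ also for the first basis vector of $\mathbb R^k$. Invariance means
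$$T=\Gamma\begin{pmatrix}S&B\\0&M_0\end{pmatrix}\Gamma^{-1},\qquad\Gamma=O\begin{pmatrix}I&0\\ue^\top&I\end{pmatrix}.$$

Let $\Theta$ be the lower-left block of $\Gamma^{-1}d\Gamma$. The lower-left block of $\Gamma^{-1}dT\,\Gamma$ is $\Theta S-M_0\Theta$. The other blocks are $dS,dB,dM_0$, plus terms in $dU_0$ and $du$.

Put $\omega=O^\top dO$, whose first row and column vanish. The first column of $\Theta$ is $du+\omega_{22}u$. Its other columns are those of $\omega_{21}$ and do not involve $u$. Conjugation preserves volume, so the Jacobian of $(U_0,u,S,B,M_0)\mapsto T$ has the form $j(U_0)\,|\det\chi_S(M_0)|$, where $\chi_S$ is the characteristic polynomial of $S$.

Substitute $M=M_0+ue^\top B$, which has unit Jacobian. Then
$$O^\top TO=\begin{pmatrix}S-Bue^\top&B\\ue^\top S-Mue^\top&M\end{pmatrix}. \tag{8}$$
By the area formula, $\mathcal M$ has density proportional to
$$j(U_0)\,\big|\det\chi_S(M-ue^\top B)\big|\,\exp\Big(-\tfrac12\|A(T-P-\beta e^\top)D^{-1}\|_F^2\Big). \tag{9}$$

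*Step 2: fibers.* Fix $U_0,S,B,M$ and the component of $u$ orthogonal to $\ker B$. The remaining component $w$ ranges over $\ker B$, which we view as a subspace $F\subset e^\perp$ of dimension at least $N-2k$.

By (8), for $w\in F$ the vector $Tw$ is the same at every point of this fiber, and $e^\top Tw=0$. Moving $u$ by $w$ changes $T$ by
$$(\mu-T)w\,e^\top+w\,\varsigma^\top,\qquad\mu=e^\top T(e+u),\quad\varsigma=\Pi_{U_0}T^\top e .$$
Both $\mu$ and $\varsigma$ are read from the first row of $S$, so they are constant on the fiber. Since $\varsigma\perp e$, the exponential in (9) is a Gaussian in $w$ with precision form
$$\Lambda(w)=\tau^{-2}\|A(\mu-T)w\|^2+\|D^{-1}\varsigma\|^2\|Aw\|^2 .$$
This form is positive definite when $\mu$ is not an eigenvalue of $M$, which is the case on almost every fiber.

The determinant in (9) equals $\prod_i\det(M-\mu_i-ue^\top B)$, where the $\mu_i$ are the $k$ eigenvalues of $S$. Each factor is affine in $u$, because the perturbation has rank one. So on each fiber, $\mathcal M$ is a Gaussian measure weighted by the absolute value of a real polynomial of degree at most $k$.

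*Step 3: a small-ball bound.* Suppose the fiber contains a bad pair, and let $E$ be that pair's matrix. Then $|\mu-\rho|\le\epsilon\sqrt{1+\ell}$ and $\|\varsigma\|\le\epsilon$. By (5) and $e^\top Tw=0$, we have $A(\rho-T)w=(0,Ew)$ on $F$. For small enough $\epsilon$,
$$\tau^2\Lambda(w)\le\|Ew\|^2+C\epsilon N\|w\|^2\le\|Ew\|^2+\tfrac12\eta N\|w\|^2 .$$
Put $s=\eta N/(2\tau^2)$. If $k\le\kappa\eta N/2$, then (3) and (7) give $\operatorname{tr}(\Lambda+s)^{-1}\ge\ell+\kappa$.

A Gaussian with precision $\Lambda$ and any mean satisfies $\mathbb E\exp(-s\|w\|^2/2)\le\det(I+s\Lambda^{-1})^{-1/2}$. Markov's inequality and $\log(1+x)\ge x/(1+x)$ now give
$$\mathbb P(\|w\|^2\le\ell)\le\exp\Big(\tfrac s2\big[\ell-\operatorname{tr}(\Lambda+s)^{-1}\big]\Big)\le\exp(-s\kappa/2).$$

Every bad pair has $\|w\|^2\le\ell$. By (2), bad pairs carry at most a fraction $3^k\exp(-s\kappa/4)$ of the mass of each fiber. Hence
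$$\mathcal M(\text{bad})\le\binom Nk3^k\exp(-\eta\kappa N/8).$$
For small $c$, the sum over $k\le cN$ tends to zero. Since (7) and Lemma A.4 hold w.h.p., the proposition follows. ∎

Because $N\asymp n$, this proves Theorem 4.2.

### A.4 Proof of Theorem 4.5

**Lemma A.6.** There is $c>0$ such that, for each fixed $\mu\in\mathbb C$, w.h.p. $|\det(T-\mu)|\ge c^N$.

*Proof.* Write $A(T-\mu)D^{-1}=M+G$ with $M$ deterministic. The modulus of its determinant is the product of the distances from each column to the span of the preceding ones.

Let $\Pi$ project onto the orthogonal complement of such a span, and let $j$ be its rank. By Anderson's inequality, the squared distance stochastically dominates $\xi^\top(\operatorname{Re}\Pi)\xi$ for a real standard Gaussian $\xi$. Since $\operatorname{Re}\Pi\succeq\Pi/2$, this dominates $\chi_j^2/2$. Conditioning on the columns in turn gives
$$\mathbb E|\det(M+G)|^{-1/2}\le C^N(N!)^{-1/4}.$$
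Conclude with Markov's inequality, $|\det A|\le(CN)^{N/2}$ and $\det D\ge c^N$. ∎

**Proposition A.7.** For fixed $k$ and $\delta$ there is $\epsilon>0$ for which the following holds w.h.p. If $Q\in\mathbb C^{N\times k}$ has orthonormal columns and $\|TQ-QS\|\le\epsilon$ for some $S$, then $\|Q^*e\|^2\le q^\star+\delta$.

*Proof.* Constants may now depend on $k$. We write $o_\epsilon(1)$ for a bound, valid for large $N$, that tends to zero with $\epsilon$. Let $U=\operatorname{range}Q$, and suppose $\|u\|^2\le\ell$.

Fix a finite $\epsilon$-net of the monic polynomials of degree at most $k$ with roots bounded by $C$. For each $\chi$ in the net, w.h.p. $\|\chi(T)\|\le C$ and $|\det\chi(T)|\ge c^N$. Thus $\chi(T)$ has at most $CN/\log(1/\theta)$ singular values below $\theta<1$. Taking $\theta$ to be the square root of the residual gives the following fact.

(∗) Suppose $M$ differs from $\chi(T)$ by rank at most $k$. Then the unit vectors with $\|Mx\|=o_\epsilon(1)$ lie within $o_\epsilon(1)$ of a subspace of dimension $o_\epsilon(1)N$ determined by $M$.

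*The first row.* By the Cayley–Hamilton theorem, $\|\chi(T)Q\|\le C\epsilon$ for some $\chi$ in the net. Let $T_1$ be $T$ with $g$ set to zero. The range of $\chi(T)-\chi(T_1)$ lies in $\mathcal K=\operatorname{span}\{T_1^jA^{-1}e:j<k\}$. So $M=\Pi_{\mathcal K^\perp}\chi(T)$ is independent of $g$.

Apply (∗) to $M$. W.h.p., for every $\chi$ in the net, the projection of $Dg$ onto the resulting subspace has norm $o_\epsilon(1)\sqrt N$. By (4), $|e^\top(T-\rho)x|=o_\epsilon(1)$ for all unit $x\in U$.

Now $(T-\rho)x$ is nearly in $U$ and nearly orthogonal to $e$. Since $e+u\in U$ is bounded, we conclude that
$$\operatorname{dist}\big((T-\rho)x,\,U_0\big)=o_\epsilon(1)\quad\text{for all unit }x\in U. \tag{10}$$

*The first column.* Let $T_2$ be $T$ with $b$ set to zero. It agrees with $T$ on $U_0$. By (10) and the Cayley–Hamilton theorem, some $\chi$ in the net has $\|\chi(T_2)x\|=o_\epsilon(1)$ for all unit $x\in U_0$. By (∗), these vectors lie near one of finitely many subspaces, each of dimension $o_\epsilon(1)N$ and independent of $b$.

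Apply (10) to $e+u$, use (5), and take real parts. This gives
$$\|\Pi(E\operatorname{Re}u-\tau b)\|=o_\epsilon(1)\sqrt N$$
for one of finitely many real orthogonal projections $\Pi$. Each has corank $o_\epsilon(1)N$, and $(\Pi,E)$ is independent of $b$. Identity (6) for $\Pi E$ and $\tau\Pi b$, followed by concentration in $b$, (3) and (7), yields
$$\|u\|^2\ge\ell+2\kappa-o_\epsilon(1)/\eta .$$
For small $\epsilon$ this contradicts $\|u\|^2\le\ell$. ∎

*Proof of Theorem 4.5.* For part 1, take $Q=\Omega(\Omega^\top\Omega)^{-1/2}$. Then $\Delta=n^{-1}\|A(TQ-QS)\|_F^2$ for a matrix $S$ similar to $V^\top$. Hence $\|TQ-QS\|^2\le C\Delta$, and Proposition A.7 applies.

For part 2, a minimizer satisfies $\Omega_{t+1}V_{t+1}^\top=T\Omega_t$. Since $T$ is invertible, the subspace at step $t$ is $T^tU$, where $U$ is the initial subspace. Almost surely $\mathbb R^N$ splits into invariant lines and planes. On each, $T$ is similar to $r_j$ times an orthogonal map, with $r_1>r_2>\cdots$.

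By elimination, choose a basis of $U$ whose leading components in this splitting are linearly independent. Apply $T^t$ to each basis vector and divide by its leading $r_j^t$. The rescaled leading components remain uniformly independent, and all other components tend to zero. So $T^tU$ approaches a fixed invariant subspace of dimension at most $2k$, in the sense that its unit vectors approach that subspace uniformly. Proposition A.5 finishes the proof. ∎

### A.5 Proof of Theorem 4.4

Put $R=YX^+$. Then $R^\top=\Sigma^{-1/2}T\Sigma^{1/2}$, so $\|R\|\le C$ w.h.p. A fixed point satisfies $V\bar W=\bar WR$.

A balanced fixed point is stationary, so by Lemma A.1 we may restrict to $\mathcal R$, of dimension $k$. There $V=OS$ and $\bar W=S^LZ$, with $O$ orthogonal, $S\succ0$ and $ZZ^\top=I$. Put $s=\|S\|$ and $M=(S/s)^L$. Then
$$OSMZ=MZR. \tag{11}$$
Taking norms gives $s\le\|R\|\le C$.

Suppose that $\operatorname{sh}(\bar W)>q^\star+\delta$. Since $\|MZe\|\le1$ and the variances are comparable, $\|M\|_F^2\le C_1$ for a constant $C_1$ depending on $\delta$. We derive a contradiction separately for large and bounded depth.

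*Large depth.* Fix a small $\epsilon$. Among the first $\lceil C_1/\epsilon^2\rceil$ intervals $(\epsilon^{j+1},\epsilon^j]$, $j\ge1$, there is one in which the squared eigenvalues of $M$ sum to at most $\epsilon^2$. Call it $(\epsilon\theta,\theta]$.

Let $\Pi$ be the spectral projection of $M$ onto $(\theta,1]$. Its rank is at most $C_1/\theta^2$. Splitting the remaining eigenvalues at $\epsilon\theta$ gives, for every matrix $J$,
$$\|\Pi^\perp MJ\Pi\|_F\le(1+\sqrt{C_1})\,\epsilon\|J\|. \tag{12}$$

Put $\tilde W=\Pi MZ$. By (11),
$$OS\tilde W-\tilde WR=\big(\Pi^\perp MZRZ^\top\Pi-\Pi OSM\Pi^\perp\big)Z .$$
Both terms have Frobenius norm $O(\epsilon)$, by (12) and its transpose. Moreover,
$$\|(S-s)\tilde W\|_F\le s(1-\theta^{1/L})\sqrt{C_1}\le\epsilon$$
once $L\ge L_0(\epsilon,\delta)$. Thus $\tilde\Omega=\Sigma^{1/2}\tilde W^\top$ satisfies $\|T\tilde\Omega-s\tilde\Omega O^\top\|_F\le C\epsilon$.

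Let $(o_j)$ be a complex orthonormal eigenbasis of $sO^\top$, with eigenvalues $\mu_j$, and put $x_j=\tilde\Omega o_j$. Then $\sum_j\|(T-\mu_j)x_j\|^2\le C\epsilon^2$. Proposition A.7 in dimension one gives, for all complex $x$ and $\mu$,
$$|e^\top x|^2\le(q^\star+\delta/2)\|x\|^2+C\|(T-\mu)x\|^2 .$$
Summing over $j$ yields $\|\tilde\Omega^\top e\|^2\le(q^\star+\delta/2)\|\tilde\Omega\|_F^2+C\epsilon^2$.

Passing from $\tilde W$ back to $MZ$ adds at most $C\theta^2\le C\epsilon^2$ to the numerator of the share. It can only increase the denominator, which is at least $c_0^2$. So $\operatorname{sh}(\bar W)\le q^\star+\delta/2+C\epsilon^2$, a contradiction for small $\epsilon$.

*Bounded depth.* Let $L<L_0$. Since $q\ge\operatorname{sh}$, Theorem 4.2 forces $k\ge cN$. By Lemma A.6,
$$\det S=|\det(T|_U)|\ge\frac{|\det T|}{\max(1,\|T\|)^N}\ge c^N .$$
The inequality of arithmetic and geometric means then gives
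$$\|M\|_F^2\ge k\big((\det S)^{1/k}/s\big)^{2L}\ge c_1N,$$
with $c_1>0$ depending on $L_0$. This contradicts $\|M\|_F^2\le C_1$ for large $N$. ∎

### A.6 Proofs of Theorems 4.3 and 4.6

*Proof of Theorem 4.3.* Let $\epsilon$ be small and $|\mu-\rho|\le\epsilon$. By (5), the last $N-1$ rows of $A(\mu-T)(e+u)=0$ read
$$\big(E+(\mu-\rho)A'\big)u=\tau b+(A\beta)'-(\mu-\rho)(Ae)' .$$
By Lemma A.3(b), w.h.p. this has a unique solution $u(\mu)$. The solution is continuous in $\mu$, is independent of $g$, and satisfies $\|u(\mu)\|^2=(1-\rho^2)t^\star+O(\epsilon)$.

By (4), the remaining equation is
$$\mu-\rho-\beta_1-g^\top D(e+u(\mu))/A_{11}=0.$$
At $\mu=\rho\pm\epsilon$ the left side equals $\pm\epsilon+o_{\mathbb P}(1)$, so it has a root in between. Letting $\epsilon\to0$ slowly gives a real eigenvalue $\mu\to\rho$ of $T$. Its eigenvector $x=e+u(\mu)$ satisfies $1/\|x\|^2\to q^\star$.

Let $z$ be the unit vector in the input span with $\Sigma^{1/2}z$ parallel to $x$, and let $o\in\mathbb R^k$ be a unit vector. The weights
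$$W^1=\mu\,oz^\top,\qquad W^2=\dots=W^L=V=\mu\,oo^\top$$
are balanced and satisfy (1). They have $\|\bar W\|=\mu^L$ and $q(\bar W)\to q^\star$. ∎

*Proof of Theorem 4.6.* Let $y^\top$ be the first row of $Z_y$. The top singular value of $Y\Pi_X$ is simple w.h.p., and its right singular vector is, up to sign,
$$w=\Pi_Xy/\|\Pi_Xy\|+o(1).$$
For Distribution 1, this holds because the first row of $Y\Pi_X$ has norm of order $\sigma_1\sqrt n$, while the other rows have operator norm $o(\sigma_1\sqrt n)$. For Distribution 2, it holds because $YY^\top/n\to\Sigma$ in operator norm, and $e_1$ spans the top eigenspace of $\Sigma$.

At a minimizer, $V\bar WX$ is a best approximation of $Y\Pi_X$ of rank at most $k$. Its row space therefore contains $w$, so $U$ contains $A^{-1}w$. By Lemma A.2 and its proof, this vector is parallel to
$$\rho e+\sqrt{1-\rho^2}\,A^{-1}\xi+o(1),$$
where $\xi$ is a standard Gaussian independent of $X$. The first coordinate of this vector tends to $\rho$, and its squared norm tends to $\rho^2+(1-\rho^2)r^2$. Hence $q(\bar W)\ge q_{\rm mae}-o(1)$. ∎
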